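# Weight Decay Can Collapse Concepts in Tasks without Deterministic Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bortolotti et al. (2025) show that, under an extremality assumption, Concept-based Models attaining maximum likelihood are identifiable on tasks without deterministic ***joint reasoning shortcuts***. Softmax inference layers never attain this maximum, and they are usually trained with a penalty. We determine how much of the guarantee survives at the global optima of the penalized objective. Our setting has two uniformly distributed $n$-valued concepts, a shared extractor, and a bias-free softmax layer with an $\ell_p$ penalty, $1\le p\le2$. On the equality task, which has no deterministic shortcuts, every optimum for large $n$ and a small penalty predicts all labels but uses only $O(\log^{p+1}n)$ of the $n$ concept values. Polylogarithmic collapse occurs for every binary task of polylogarithmic margin complexity. In contrast, small weight decay asymptotically identifies uniformly random binary tasks. Finally, under weight decay, an entropy term restores exact identifiability on all tasks without deterministic shortcuts, and we find the worst-case weight it needs up to a constant factor.

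## 1 Introduction

Concept-based Models (CBMs) extract ***concepts*** from the input and pass them to an ***inference layer*** (Koh et al., 2020). When both modules are learned from labels alone, they can be accurate together while neither has the intended meaning. Bortolotti et al. (2025) call this a ***joint reasoning shortcut*** (JRS). Their Identifiability Theorem reduces the problem to a finite count. If a task has no deterministic JRS, then every maximum-likelihood CBM whose inference layer satisfies an extremality condition has the intended semantics.

The theorem requires the maximum to be attained. As its authors note, a softmax layer can only approach it, and they therefore also study nearly deterministic softmax layers. High likelihood alone cannot suffice, because soft concepts can carry information in arbitrarily small variations (Mahinpei et al., 2021). However, decoding small variations takes large weights, and a penalty discourages those. This raises the question of whether the theorem extends to the optima of the ***regularized*** likelihood, at least as the penalty vanishes.

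We show that it does not. On simple tasks the cheapest way to obtain a given margin is to encode each concept as a mixture of a few shared values. The penalty then forces *every* optimum to abandon almost all concept values, although no two concepts can be merged without making errors. This is a provable form of the ***simplicity bias*** that Bortolotti et al. observe on tasks with deterministic JRSs, and it occurs on tasks that have none.

**Contributions**: For two-concept tasks and bias-free softmax layers, we:

1. bound the number of concept values used at any weakly regularized optimum by the cost of attaining unit margin (Theorem 3.4);
2. relate this cost to margin complexity, and show that its minimum over binary tasks without deterministic JRSs is $\Theta(\log^{p+1}n)$, against $\Theta(n^2)$ for the intended solution (Theorem 3.5);
3. prove that small weight decay asymptotically identifies random binary tasks (Theorem 3.6);
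4. find the worst-case order of the entropy weight that restores exact identifiability under weight decay (Theorem 4.1).

## 2 Preliminaries

Let $[n]=\{0,\dots,n-1\}$ with $n\ge2$. Logarithms are natural. The letter $C$ and the symbols $O,\Omega,\Theta$ denote or hide absolute constants, and "$n$ large" means larger than an absolute constant.

**Tasks.** The ground-truth concepts are two independent uniform *digits* $a,b\in[n]$. Each is rendered, independently and by the same process, as an image that determines it. The label is given by deterministic knowledge $\beta^*(a,b)=(y_1,\dots,y_T)$, where $y_t\in\mathcal Y_t$, $|\mathcal Y_t|\ge2$ and $\sum_t|\mathcal Y_t|\le n^2$. A task is ***binary*** if $T=1$ and $\mathcal Y_1=\{\pm1\}$. We then identify it with its sign matrix $S$.

**Example 2.1** (`Equal`). Predict whether two images show the same digit. Here $S_{ab}=1$ if and only if $a=b$.

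**Models.** We use the Concept Bottleneck Model that Bortolotti et al. train on their MNIST tasks. One unrestricted extractor $f$ maps each image to a distribution over $n$ *concept values*. The inference layer has one weight for each pair of values and each class. Class $y$ of label $t$ receives the logit $f(x_1)^\top W_{t,y}f(x_2)$, and a softmax is applied for each $t$. We write $\beta(c,d)$ for the label distribution returned on the point masses at $c$ and $d$.

Let $\alpha_a=\mathbb E[f(x)\mid a]$, and let $P$ be the stochastic matrix with rows $\alpha_a$. Value $c$ has mass $m_c=\sum_aP_{ac}$, and it is ***active*** if $m_c>0$.

### 2.1 Joint Reasoning Shortcuts

A deterministic solution is a map $\phi:[n]\to[n]$ together with a table $\beta$ such that $\beta(\phi(a),\phi(b))=\beta^*(a,b)$ for all $a,b$. It has the intended semantics if $\phi$ is a permutation, and it is a JRS otherwise.

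Call $a\ne a'$ ***twins*** if $\beta^*(a,b)=\beta^*(a',b)$ and $\beta^*(b,a)=\beta^*(b,a')$ for all $b$. A solution can merge two digits exactly when they are twins. Hence a task has no deterministic JRS if and only if it is ***twin-free***. `Equal`, comparison and addition are twin-free.

Extremality asks that a proper mixture of two concept vectors with different predictions be less confident than the more confident of the two. For binary tasks, *every* softmax layer is extremal. Indeed, confidence increases with the absolute logit gap, and $|sx+(1-s)x'|<\max(|x|,|x'|)$ when $x,x'$ have different signs and $0<s<1$. On twin-free binary tasks, exact attainment of the maximum is therefore the only hypothesis of the Identifiability Theorem that we relax.

## 3 Reasoning Shortcuts in Regularized CBMs

Fix $p\in[1,2]$, $\lambda>0$ and $\eta\ge0$. Let $\ell_y$ be the cross-entropy of label $y$, summed over $t$. The objective is

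$$
J(P,W)=\frac1{n^2}\sum_{a,b}\ell_{\beta^*(a,b)}\big(\alpha_a^\top W\alpha_b\big)+\lambda\|W\|_p^p+\eta D(P).\tag{1}
$$

The norm is entrywise, so $p=2$ is weight decay and $p=1$ is a sparsity penalty. The term $D(P)=1-H(m/n)/\log n$ is the usual penalty on the entropy of the marginal concept distribution. We set $\eta=0$ except where entropy is discussed. An ***optimum*** is a global minimizer of (1). One exists by compactness and coercivity.

Nothing is lost by working with $P$ instead of $f$. Every $P$ is realized by an extractor that depends only on the digit. By Jensen's inequality, replacing $f(x)$ with $\alpha_a$ cannot increase the loss, and it decreases the loss unless the label distributions agree almost surely. So every optimal $(f,W)$ induces an optimum of (1) with the same predictions.

### 3.1 Intended Semantics and Margin Cost

A softmax table is never deterministic, so we only ask that its most likely labels be right.

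**Definition 3.1** (Intended semantics). A model has the intended semantics if $P$ is the matrix of a permutation $\pi$ and, for all $a,b$, the most likely label under $\beta(\pi(a),\pi(b))$ is $\beta^*(a,b)$.

To measure partial recovery under an alignment $\pi$, we use the probabilities of sampling the right concept and the right table entry:

$$
\mathrm{Acc}_C(\pi)=\frac1n\sum_aP_{a,\pi(a)},\qquad
\mathrm{Acc}_\beta(\pi)=\frac1{n^2}\sum_{a,b}\beta(\pi(a),\pi(b))_{\beta^*(a,b)}.
$$

**Definition 3.2** (Margin cost). The margin of a pair $(a,b)$ with label $(y_t)_t$ is
$$\min_t\min_{y\ne y_t}\ \alpha_a^\top(W_{t,y_t}-W_{t,y})\alpha_b.$$
The margin cost $N_p$ of a task is the least $\|W\|_p^p$ over all $(P,W)$ whose margins are all at least $1$.

We always have $1/2\le N_p\le Tn^2$. If $P$ is a permutation, each cell pays for its own margin, so the cost is at least $n^2/2$. Soft concepts can be cheaper even for ten digits.

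**Example 3.3.** In `Equal` with $n=10$, assign to each digit a different two-element subset of five values, with mass $1/2$ on each element. On these five values let $V=W_+-W_-=8I-3\mathbf 1\mathbf 1^\top$. The logit gap is $1$ on equal digits, and $-1$ or $-3$ on different digits. The $\ell_1$ cost is $85$, whereas the intended table costs $100$.

For $p=1$ and $\lambda<1/200$, the best model with a permutation extractor has a common margin $x>0$ in all cells. The soft model with gap $xV$ strictly beats it, so no optimum has the intended semantics. For $p=2$, the same construction works with $n=28$ and eight values, since $\|V\|_F^2=704<28^2$.

### 3.2 Theoretical Analysis

A cheap soft model shows that the intended one is not optimal, but it does not describe the optima. The next theorem does. All proofs are in Appendix A.

**Theorem 3.4** (Collapse). *Let $n$ be large, $\eta=0$ and $N_p\le n$.*

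1. *If $\lambda\le n^{-4}$, every optimum labels all pairs correctly and has $O(N_p)$ active values.*
2. *If $\lambda\le n^{-2}$, every optimum mislabels $O(N_p\log^pn)$ of the $n^2$ pairs, and $\mathrm{Acc}_C(\pi)=O(N_p\log^pn/n)$ for every $\pi$.*

Inactive values receive probability exactly zero. The first bound is uniform as $\lambda\to0$, where the likelihood approaches its supremum. The scale $n^{-2}$ is the natural one, since each cell of the intended table receives a fraction $n^{-2}$ of the data.

It remains to determine which tasks are cheap. The ***margin complexity*** $\gamma(S)$ is the least $\gamma$ for which there are vectors of Euclidean norm at most one with $S_{ab}\langle u_a,v_b\rangle\ge1/\gamma$ for all $a,b$ (Linial et al., 2007).

**Theorem 3.5** (Margin cost).

1. *If a task has $T$ binary labels, each of margin complexity at most $\gamma$, then $N_p=O(T^{2p+1}\gamma^{3p+2}\log^{p+1}n)$.*
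2. *Every twin-free binary task has $N_p=\Omega(\gamma(S)^p+\log^{p+1}n)$.*

For twin-free binary tasks, $N_p$ is thus polynomially equivalent to $\gamma(S)+\log n$, and the bounds match when $\gamma(S)$ is bounded. Together with Theorem 3.4, this shows that polylogarithmic margin complexity forces collapse to polylogarithmically many values. It also shows that a binary task can be identified in the limit $\lambda\to0$ only if $\gamma(S)\ge n^{\Omega(1)}$.

Some restriction on the task is necessary, because unstructured knowledge behaves in the opposite way.

**Theorem 3.6** (Random knowledge). *Let $p=2$, $\eta=0$ and $\lambda=\lambda_n>0$ with $n^2\lambda_n\to0$. Draw $S$ uniformly from $\{\pm1\}^{n\times n}$. With probability $1-o(1)$, every optimum admits a permutation $\pi$ with $\mathrm{Acc}_C(\pi)\ge1-o(1)$ and $\mathrm{Acc}_\beta(\pi)\ge1-o(1)$.*

The proof has to recover the leading constant of the cost, since a lower bound of order $n^2$ would still allow soft concepts. The difficulty is that values shared by many digits can produce large logits cheaply. We show that their contribution has a short description, and then remove it by conditioning on that description.

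## 4 Practical Solutions

Collapse concentrates the marginal concept distribution, which suggests ***entropy maximization*** (Manhaeve et al., 2021; Marconato et al., 2023). A uniform marginal does not by itself force crisp concepts, as it is attained by every doubly stochastic $P$. Combined with weight decay, however, a finite entropy weight gives exact recovery.

For $p=2$, let
$$v=\min_z\big(\ell_y(z)+\lambda n^2\|z\|_2^2\big).$$
By symmetry, $v$ does not depend on $y$. It is the best value of (1) among permutation extractors, and it can be computed without knowing $\beta^*$.

**Theorem 4.1** (Identifiability). *Let $p=2$.*

1. *For every twin-free task and every $\lambda>0$, if $\eta\ge17\sqrt n\,v$, then every optimum has the intended semantics.*
2. *There is an absolute constant $C$ such that, for* `Equal` *with $n$ large and $\lambda\le n^{-2}$, if $\eta\le\sqrt n\,v/C$, then no optimum has the intended semantics.*

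For twin-free binary tasks and $\lambda\le n^{-2}$, the worst-case threshold is therefore
$$\eta=\Theta\!\left(\lambda\,n^{5/2}\log^2\frac{2}{\lambda n^2}\right).$$
On a fixed twin-free task, $v\to0$ as $\lambda\to0$. Any positive entropy weight thus suffices once the weight decay is small enough, whereas $\eta=0$ can fail for all small $\lambda$.

## 5 Case Studies

We apply the theory to three questions. **Q1**: How severe is collapse on the running example? **Q2**: Does it affect arithmetic? **Q3**: Is it consistent with published experiments? The formal statements take $\eta=0$ and $n$ large.

**Q1: The vocabulary shrinks exponentially.**

**Corollary 5.1.** *For* `Equal`*, $N_p=\Theta(\log^{p+1}n)$. If $\lambda\le n^{-4}$, every optimum labels all pairs correctly and has between $\Omega(\log n)$ and $O(\log^{p+1}n)$ active values. Its inference layer is a fair coin on every cell that involves an inactive value.*

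The shortcut is cheaper than the intended solution by a factor $\Theta(n^2/\log^{p+1}n)$. By Theorem 3.5, no twin-free binary task gives a factor of larger order.

**Q2: Arithmetic is affected too.**

**Corollary 5.2.** *Let $\lambda\le n^{-4}$. For the task of deciding whether $a<b$, every optimum has $O(\log^{4p+3}n)$ active values. For the task of predicting the binary digits of $a+b$, every optimum has $O(\log^{6p+4}n)$ active values. In both cases all pairs are labelled correctly.*

`MNIST-Add` predicts the sum as one of $2n-1$ classes. With this many classes our bound on active values is vacuous, but the learned knowledge still fails.

**Proposition 5.3.** *For* `MNIST-Add` *with $n$ digits and $n^{-4}\le\lambda\le n^{-2}$, put $\delta=\log^{2p+1}n/n$. Every optimum labels a fraction $1-O(\delta)$ of the pairs correctly, yet $\mathrm{Acc}_\beta(\pi)=O(\delta)$ for every $\pi$.*

**Q3: A published ablation points the same way.** Bortolotti et al. train this architecture on `MNIST-Add` with weight decay and a small entropy term. In their appendix, removing that term leaves the label $F_1$ at $0.98$. It lowers the concept $F_1$ from $0.99$ to $0.74$, and the inference-layer $F_1$ from $1.00$ to $0.37$. This agrees qualitatively with Theorem 4.1 and Proposition 5.3, although the latter makes no prediction at $n=10$.

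## 6 Related Work

**Shortcuts and leakage.** Marconato et al. (2023) count shortcuts for fixed knowledge, and Takemura et al. (2026) study the complexity of detecting them. The closest work is Bortolotti et al. (2025), whose framework we use. They also conjecture, for a driving benchmark, that a sparsity penalty would increase collapse. Leakage through soft concepts is well known (Mahinpei et al., 2021; Havasi et al., 2022), and it shows that unintended solutions are available. Our results determine cases in which regularization selects them at every optimum, and cases in which it excludes them. Gutheil et al. (2026) prove identifiability for hard winner-take-all bottlenecks that predict exact multi-task posteriors, and report that softmax bottlenecks give blurry codes in simulations.

**Margins and compressed representations.** The link between weak regularization and margin maximization is classical (Rosset et al., 2003). Compression into few dimensions is the theme of work on superposition (Elhage et al., 2022). For modular addition, Morwani et al. (2024) show that maximum-margin quadratic networks use all frequencies, while McCracken et al. (2025) show that $O(\log n)$ random frequencies suffice for a good margin. Proposition 5.3 adapts the latter construction to the probability simplex.

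**Techniques.** Theorem 3.5(1) uses random-hyperplane rounding (Goemans and Williamson, 1995) and the principle that large margins survive dimension reduction (Arriaga and Vempala, 2006). The margins of equality and comparison are known (Forster et al., 2003). Theorem 3.5(2) combines Maurey's sampling method, in the spirit of Ball and Pajor (1990), with the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). Random sign matrices are known to need linear dimension (Alon et al., 1985). That excludes strong collapse, but does not give the recovery in Theorem 3.6.

## 7 Conclusion

The absence of deterministic JRSs does not make regularized softmax CBMs identifiable, even approximately and even as the penalty vanishes. In our setting, weight decay collapses binary tasks of low margin complexity and asymptotically identifies random ones. An entropy weight of order $\sqrt n\,v$ repairs all twin-free tasks, and this order is necessary in the worst case.

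**Limitations.** We study global optima of the population objective, with two uniform concepts, no bias terms and no penalty on the extractor. We do not analyze training dynamics. The asymptotic bounds, especially Corollary 5.2, need very large $n$. We have not determined the exact order of the number of active values in `Equal`, nor whether the concepts themselves collapse in multi-class `MNIST-Add`.

## A Theoretical Material

Besides Hoeffding's and Pinsker's inequalities, we use two published results.

- **Šidák (1967).** A centered Gaussian vector satisfies $\Pr(|g_i|<1\text{ for all }i)\ge\prod_i\Pr(|g_i|<1)$.
- **Talagrand (1995).** If $F$ is convex and $L$-Lipschitz in the Euclidean norm, and $S$ has independent uniform signs, then $\Pr(F(S)>\mathbb EF(S)+t)\le C\exp(-t^2/(CL^2))$.

For binary tasks we write $V=W_+-W_-$ and $\ell(x)=\log(1+e^{-x})$. We write $\|\cdot\|_{\rm op}$ for the operator norm.

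### A.1 Proof of Theorem 3.4

**Lemma A.1.** *Let $(P,W)$ be an optimum with $\eta=0$, and let $\tau>0$. Call a digit good if every pair containing it has margin at least $\tau$. The supports of the good digits together contain at most $2(2/\tau)^p\|W\|_p^p$ values.*

*Proof.* Let $a$ be good and $P_{ac}>0$. The row $\alpha_a+s(e_c-\alpha_a)$ is a distribution for small $s$ of either sign. Hence the derivative of the loss along this line vanishes at $s=0$.

The loss of a pair $(a',b')$ with label $(y_t)_t$ is
$$\sum_t\log\Big(1+\sum_{y\ne y_t}\exp(-\alpha_{a'}^\top\Gamma\alpha_{b'})\Big),\qquad \Gamma=W_{t,y_t}-W_{t,y}.$$
So the derivative is a combination, with strictly negative coefficients, of terms $(e_c-\alpha_a)^\top\Gamma\alpha_b$ from pairs $(a,b)$ and terms $\alpha_b^\top\Gamma(e_c-\alpha_a)$ from pairs $(b,a)$. Some term must be nonnegative.

If that term is of the first kind, then $e_c^\top\Gamma\alpha_b\ge\alpha_a^\top\Gamma\alpha_b\ge\tau$. Since $\alpha_b$ is a distribution, row $c$ of $\Gamma$ has an entry at least $\tau$. The second kind gives the same for column $c$. In both cases, some weight with row or column index $c$ has magnitude at least $\tau/2$. Each weight accounts for at most two values. ∎

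Let $\lambda\le n^{-2}$ and $\Lambda=\log(1/\lambda)\ge1$. Take a model attaining $N_p$ and multiply its weights by $2\Lambda$. Its loss is at most $n^2e^{-2\Lambda}\le\lambda$. Every optimum therefore has
$$J\le\lambda\big(1+N_p(2\Lambda)^p\big)\le6\lambda N_p\Lambda^p.$$
A pair with margin below $\tau>0$ has loss at least $e^{-\tau}/2$. Consequently, for any task,

$$
\|W\|_p^p\le6N_p\Lambda^p,\qquad \#\{\text{pairs with margin}<\tau\}\le12e^\tau n^2\lambda N_p\Lambda^p.\tag{2}
$$

**Part 1.** Take $\tau=\Lambda/8$. Since $n^2N_p\le n^3\le\lambda^{-3/4}$, the count in (2) is at most $12\lambda^{1/8}\Lambda^2$, which is below $1$ for $n$ large. Thus all digits are good. Lemma A.1 bounds the number of active values by $12\cdot16^pN_p$.

**Part 2.** The sum $\sum_aP_{a,\pi(a)}$ is at most the number of active values, so Part 1 covers $\lambda\le n^{-4}$. Otherwise $\Lambda\le4\log n$, and we take $\tau=1$. By (2), $O(N_p\log^pn)$ pairs have margin below $1$, so $O(N_p\log^pn)$ digits are not good. By Lemma A.1, the good digits are supported on $O(N_p\log^pn)$ values. The sum of these last two counts bounds $\sum_aP_{a,\pi(a)}$. ∎

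### A.2 Proof of Theorem 3.5

**Part 1.** Fix a label $t$ with sign matrix $S^t$. Using two new coordinates, pad its margin vectors to unit length without changing the products $\langle u_a,v_b\rangle$. For a standard Gaussian $g$,
$$\mathbb E\big[\operatorname{sgn}\langle g,u_a\rangle\operatorname{sgn}\langle g,v_b\rangle\big]=\tfrac2\pi\arcsin\langle u_a,v_b\rangle.$$
Take $r=\lceil C\gamma^2\log n\rceil$ independent samples. Hoeffding's inequality and a union bound give signs $x^t_{aj},z^t_{bj}$ with
$$S^t_{ab}\sum_{j=1}^rx^t_{aj}z^t_{bj}\ge\frac r{\pi\gamma}\qquad\text{for all }a,b.$$

If $4Tr>n$, the claim follows from $N_p\le Tn^2\le16T^3r^2$. Otherwise use $4Tr$ values, named $(t,j,\mathsf L,\pm1)$ and $(t,j,\mathsf R,\pm1)$. Let $\alpha_a$ be uniform on the $2Tr$ values $(t,j,\mathsf L,x^t_{aj})$ and $(t,j,\mathsf R,z^t_{aj})$.

Give $W_{t,+}$ the entry $4\pi\gamma T^2r\,\sigma\sigma'$ at position $((t,j,\mathsf L,\sigma),(t,j,\mathsf R,\sigma'))$, and set all other weights to zero. The logit gap is $(\pi\gamma/r)\sum_jx^t_{aj}z^t_{bj}$, so all margins are at least $1$. The cost is $4Tr(4\pi\gamma T^2r)^p$, as required.

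**Part 2.** In a model with unit margins, the vectors $u_a=\alpha_a$ and $v_b=V\alpha_b/\|V\|_{\rm op}$ show that $\gamma(S)\le\|V\|_{\rm op}\le2\|W\|_p$. The logarithmic bound follows from the next lemma, by taking $k=R^{1/(p+1)}$ and using $\log(1+x)\le x$.

**Lemma A.2.** *Suppose a model for a twin-free binary task has all margins at least $1$, has $q$ active values, and has $\|W\|_p^p=R$. Then for every $k>0$,*
$$\log n\le C\Big(k+q\log\big(1+R/(qk^p)\big)\Big).$$

*Proof.* Restrict $V$ to the active values. Write its singular value decomposition as $U\Sigma U'^\top$, and put $A=U\Sigma^{1/2}$ and $B=U'\Sigma^{1/2}$. Let $h_c=(A_c,B_c)$ concatenate their $c$-th rows, and let $\sigma_c=\|h_c\|_2^2$.

By convexity of $x^p$, both $\sum_c\|A_c\|_2^{2p}$ and $\sum_c\|B_c\|_2^{2p}$ are at most $\operatorname{tr}\Sigma^p$. By concavity of $x^{p/2}$,
$$\operatorname{tr}\Sigma^p\le\sum_c\big((VV^\top)_{cc}\big)^{p/2}\le\|V\|_p^p\le2R.$$
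Hence $\sum_c\sigma_c^p\le8R$. Below we omit indices with $\sigma_c=0$.

*Separation.* Put $x_a=\sum_cP_{ac}h_c=(u_a,v_a)$, so that $S_{ab}\langle u_a,v_b\rangle\ge1$. Define the symmetric convex set
$$\mathcal K=\{(u,v):\ |\langle u,B_c\rangle|<1\text{ and }|\langle v,A_c\rangle|<1\text{ for all }c\}.$$
If $a\ne a'$, they are not twins, so for some $b$ either $|\langle u_a-u_{a'},v_b\rangle|\ge2$ or $|\langle u_b,v_a-v_{a'}\rangle|\ge2$. Since $v_b$ and $u_b$ are convex combinations of the $B_c$ and the $A_c$ respectively, $x_a-x_{a'}\notin2\mathcal K$. The sets $x_a+\mathcal K$ are therefore disjoint.

*Covering.* Fix $a$. Round each $\sigma_cP_{ac}$ independently and without bias to an adjacent integer $j_c\ge0$. Then $\operatorname{Var}j_c\le\sigma_cP_{ac}$, so
$$\mathbb E\Big\|\sum_c\frac{j_c}{\sigma_c}h_c-x_a\Big\|_2^2\le1,\qquad\mathbb E\sum_c\frac{j_c}{\sigma_c}\le1.$$
By Markov's inequality, some outcome has both quantities at most $3$. The number of nonnegative integer vectors with $\sum_cj_c/\sigma_c\le3$ is at most
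$$\sum_j e^{k(3-\sum_cj_c/\sigma_c)}=e^{3k}\prod_c(1-e^{-k/\sigma_c})^{-1}.$$
This many balls of radius $\sqrt3$ therefore cover all the points $x_a$.

*Packing.* Let $\mu=\mathcal N(0,I/k)$. The symmetry of $\mathcal K$ gives
$$\mu(x+\mathcal K)=e^{-k\|x\|_2^2/2}\int_{\mathcal K}\cosh(k\langle x,z\rangle)\,d\mu(z)\ge e^{-k\|x\|_2^2/2}\mu(\mathcal K).$$
Translate a covering ball to the origin. By disjointness, it contains at most $e^{3k/2}/\mu(\mathcal K)$ of the points $x_a$. By Šidák's inequality, $\mu(\mathcal K)\ge\prod_c\Pr(|g|<\sqrt{k/\sigma_c})^2$ for a standard normal $g$.

Multiplying the covering and packing bounds gives
$$\log n\le\tfrac92k+\sum_c\varphi(\sigma_c/k),\qquad\varphi(u)=-\log(1-e^{-1/u})-2\log\Pr(|g|<u^{-1/2}).$$
The function $\varphi$ is continuous on $(0,\infty)$, is $O(u^2)$ near zero, and is $O(\log u)$ near infinity. Thus $\varphi(u)\le C\log(1+u^2)\le2C\log(1+u^p)$. Concavity of the logarithm and $\sum_c\sigma_c^p\le8R$ finish the proof. ∎

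### A.3 Proof of Theorem 3.6

For each $S$, choose an optimum minimizing $\max_\pi\min(\mathrm{Acc}_C(\pi),\mathrm{Acc}_\beta(\pi))$. This is possible because the set of optima is compact, and it suffices to prove the theorem for this choice. All objects below are functions of $S$.

**Step (i): normalization.** Put $\varepsilon=\lambda n^2$, $M=\log(1/\varepsilon)\to\infty$ and $M'=M-\sqrt M$. Comparison with $P=I$ and $W_\pm=\pm MS/2$ gives $J\le\varepsilon(1+M^2/2)$. Hence $\|V\|_F^2\le2\|W\|_2^2\le n^2(2+M^2)$.

For every real $x$ we have $(M'-x)_+\le CMe^{M'}\ell(x)$. This follows from $\ell(x)\ge e^{-M'}/2$ on $[0,M']$, and from $\ell(x)\ge\max(\log2,|x|)$ for $x<0$. Summed over the $n^2$ margins, the right-hand side is $O(n^2M^3e^{-\sqrt M})=o(n^2)$.

Replace $V$ by $V/M'$, and put $Z=PVP^\top$. Uniformly in $S$,

$$
\|V\|_F\le(1+o(1))n,\qquad\sum_{a,b}(1-S_{ab}Z_{ab})_+=o(n^2).\tag{3}
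$$

**Step (ii): a short description.** Let $K=\lceil n^{1/10}\rceil$. Obtain $Q$ from $P$ by zeroing the columns of mass above $K$, and rounding the remaining entries down to multiples of $K^{-3}$. Its row sums are at most $1$ and its column sums at most $K$, so $\|Q\|_{\rm op}\le\sqrt K$. There are at most $(n+1)^{nK^3}=\exp(O(n^{1.3}\log n))$ possible matrices $Q$.

At most $n/K$ columns were zeroed. The rounding error has entries in $[0,K^{-3}]$ that sum to at most $n$. Its squared Frobenius norm is thus at most $n/K^3$, so at most $n/K$ of its singular values exceed $1/K$. Hence
$$P=Q+F+\Delta,\qquad\operatorname{rank}F\le2n/K,\qquad\|\Delta\|_{\rm op}\le1/K.$$
The matrix $L=Z-(Q+\Delta)V(Q+\Delta)^\top$ has rank at most $4n/K$ and, for $n$ large, Frobenius norm at most $n^3$. Moreover,
$$\|(Q+\Delta)V(Q+\Delta)^\top-QVQ^\top\|_F\le3K^{-1/2}\|V\|_F=o(n).$$

Write $L=L_1L_2^\top$, where each factor has at most $4n/K$ columns and entries bounded by $n^3$. Round these entries to multiples of $n^{-7}$. The resulting product $\hat L$ satisfies $\|L-\hat L\|_F\le1$ and takes $\exp(O(n^{1.9}\log n))$ possible values. With $\xi=(Q,\hat L)$, we obtain

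$$
\|Z-QVQ^\top-\hat L\|_F=o(n)\ \text{ uniformly in }S,\qquad H(\xi)=o(n^2).\tag{4}
$$

**Step (iii): concentration.** Let $A,B$ be $n\times n$ matrices determined by $Q$, with operator norms at most $2\sqrt K$ and Frobenius norms at most $2\sqrt n$. We claim that

$$
\mathbb E\|A^\top SB\|_F^2\le\mathbb E\big[\|A\|_F^2\|B\|_F^2\big]+o(n^2).\tag{5}
$$

For fixed $A,B$, the map $S\mapsto\|A^\top SB\|_F$ is convex and $4K$-Lipschitz, and its mean is at most $\|A\|_F\|B\|_F$. By Talagrand's inequality, it exceeds this bound by $n^{0.9}$ with probability $\exp(-\Omega(n^{1.6}))$. This survives a union bound over $Q$. The map is always at most $4Kn$, so (5) follows.

**Step (iv): removing the low-rank part.** Let $G$ be a matrix determined by $Q$, of one of two kinds: the identity, or a matrix with rows $(e_a-e_{a'})/2$ for disjoint pairs of digits. Then $U=GS$ has entries in $\{0,\pm1\}$. Let $|U|$ be its entrywise absolute value, and put
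$$\bar U=\mathbb E\big[U\mid\xi,|U|\big],\qquad Y=Q^\top G^\top(U-\bar U)Q.$$

We first show that $\mathbb E\|\bar U\|_F^2\le2H(\xi)$. Fix a value $x$ of $\xi$, which fixes $G$. The law of $S$ given $\xi=x$ has divergence $\log(1/\Pr(\xi=x))$ from the uniform law. Under the uniform law, for this fixed $G$ and given $|U|$, the nonzero entries of $U$ are independent fair signs.

By data processing and the chain rule, $\log(1/\Pr(\xi=x))$ therefore bounds the average conditional divergence of these entries from independent fair signs. Divergence from a product measure is at least the sum of the marginal divergences. By Pinsker's inequality, that sum is at least $\|\bar U\|_F^2/2$. Averaging over $x$ proves the bound.

Next consider an entry with $U_{ib}\ne0$. The number $U_{ib}(GZ)_{ib}$ is one of the margins $S_{ab}Z_{ab}$, or the mean of two of them. It is thus at least $1-h_{ib}$, where $h_{ib}\ge0$ and $\sum h_{ib}=o(n^2)$ by (3). Since $0\le1-U_{ib}\bar U_{ib}\le2$,
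$$(U_{ib}-\bar U_{ib})(GZ)_{ib}=(1-U_{ib}\bar U_{ib})\,U_{ib}(GZ)_{ib}\ge1-U_{ib}\bar U_{ib}-2h_{ib}.$$
Entries with $U_{ib}=0$ have $\bar U_{ib}=0$. Summing and taking expectations gives
$$\mathbb E\langle U-\bar U,GZ\rangle\ge\mathbb E\|U\|_F^2-o(n^2).$$

Now substitute (4). The term with $G\hat L$ has expectation zero, because $G\hat L$ is determined by $\xi$. The remainder contributes $o(n^2)$, because $\|U-\bar U\|_F\le2n$ and $\|G\|_{\rm op}\le1$. Together with the orthogonality of conditional expectation, this gives

$$
\mathbb E\langle V,Y\rangle\ge\mathbb E\|U\|_F^2-o(n^2),\qquad
\mathbb E\|Y\|_F^2+\mathbb E\|Q^\top G^\top\bar UQ\|_F^2=\mathbb E\|Q^\top G^\top GSQ\|_F^2.\tag{6}
$$

**Step (v): the concepts are crisp.** Take $G=I$, so that $\|U\|_F^2=n^2$. By (3), (6) and Cauchy–Schwarz, $\mathbb E\|Y\|_F^2\ge(1-o(1))n^2$. By (5) and (6),
$$\mathbb E\|Y\|_F^2+\mathbb E\|Q^\top\bar UQ\|_F^2\le\mathbb E\|Q\|_F^4+o(n^2)\le n^2+o(n^2).$$
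Hence $\mathbb E\|Q\|_F^4=(1-o(1))n^2$ and $\mathbb E\|Q^\top\bar UQ\|_F^2=o(n^2)$. Expanding the square also gives $\mathbb E\|V-Y\|_F^2=o(n^2)$. Since $\|Q\|_F^2\le n$, we conclude that

$$
\mathbb E\big[n-\|Q\|_F^2\big]=o(n),\qquad\mathbb E\|V-Q^\top SQ\|_F^2=o(n^2).\tag{7}
$$

Let $\phi(a)$ be the first position of a largest entry in row $a$ of $Q$, and let $\Phi$ have rows $e_{\phi(a)}$. The largest entry of a row is at least the row's squared norm. Therefore $\|Q-\Phi\|_F^2\le n-\|Q\|_F^2$.

**Step (vi): few digits collide.** Pair up the digits within each fibre of $\phi$ by a fixed rule, leaving at most one unpaired digit per fibre. Let there be $j$ pairs, and let $G$ be their difference matrix from Step (iv).

Since $G\Phi=0$, the matrix $A=G^\top GQ$ has $\mathbb E\|A\|_F^2=o(n)$. By (5) with $B=Q$ and by (6), $\mathbb E\|Y\|_F^2=o(n^2)$. Cauchy–Schwarz in (6) then gives $\mathbb E\|U\|_F^2=o(n^2)$. Except with exponentially small probability, every two rows of $S$ differ in at least $n/3$ positions, and then $\|U\|_F^2\ge jn/3$. Hence $\mathbb Ej=o(n)$.

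Extend the restriction of $\phi$ to the unpaired digits to a permutation $\pi$, again by a fixed rule. Its matrix $\Pi$ satisfies $\mathbb E\|Q-\Pi\|_F^2=o(n)$. As $P\ge Q$ entrywise, $\mathbb E\,\mathrm{Acc}_C(\pi)\to1$.

Finally, apply (5) to $(Q-\Pi,Q)$ and to $(\Pi,Q-\Pi)$. With (7), this gives $\mathbb E\|V-\Pi^\top S\Pi\|_F^2=o(n^2)$. So in expectation all but $o(n^2)$ pairs satisfy $S_{ab}V_{\pi(a)\pi(b)}\ge1/2$. Before normalization, these cells have margin at least $M'/2\to\infty$. Thus $\mathbb E\,\mathrm{Acc}_\beta(\pi)\to1$, and Markov's inequality concludes the proof. ∎

### A.4 Proof of Theorem 4.1

**Part 1.** Let $z_y$ be the unique minimizer defining $v$. By symmetry, all $z_y$ have the same norm $\zeta$, and $\lambda n^2\zeta^2\le v$. Stationarity says that $2\lambda n^2z_y$ is the one-hot encoding of $y$ minus the softmax of $z_y$. Thus $z_y$ is positive exactly at the classes selected by $y$. In particular, different labels give different vectors.

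By convexity, $\ell_y$ lies above its tangent at $z_y$:
$$\ell_y(z)\ge v+\lambda n^2\zeta^2-2\lambda n^2\langle z_y,z\rangle.$$
Put $X_{cd}=\sum_{a,b}P_{ac}P_{bd}\,z_{\beta^*(a,b)}$. Averaging over the pairs and completing the square gives

$$
J\ge v+\lambda\big(n^2\zeta^2-\|X\|_2^2\big)+\lambda\|W-X\|_2^2+\eta D.\tag{8}
$$

Let $\chi=\frac1n\sum_c(m_c-1)^2$. Since $\|X_{cd}\|_2\le m_cm_d\zeta$, we have $\|X\|_2^2\le n^2\zeta^2(1+\chi)^2$. Hence

$$
J\ge v-v(2\chi+\chi^2)+\eta D.\tag{9}
$$

An optimum has $J\le v$, so $D\le v/\eta\le1/(17\sqrt n)$. Put $\psi(m)=m\log m-m+1\ge0$ and $m_*=e\sqrt n$. Then
$$\sum_c\psi(m_c)=Dn\log n<\tfrac e2\sqrt n\log n<\psi(m_*),$$
so every $m_c\le m_*$. The ratio
$$\frac{\psi(m)}{(m-1)^2}=\int_0^1\frac{1-s}{1+s(m-1)}\,ds$$
decreases in $m$. On $[0,m_*]$ it is therefore at least $\psi(m_*)/m_*^2\ge\log n/(2e\sqrt n)$. It follows that $\chi\le2e\sqrt n\,D<1$, and (9) gives
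$$J\ge v+(17-6e)\sqrt n\,vD.$$
As $17>6e$, we get $D=0$, so $m_c=1$ for all $c$.

Each $X_{cd}$ is now a convex combination of vectors of norm $\zeta$. Inequality (8) forces $\|X_{cd}\|_2=\zeta$ and $W=X$. By strict convexity, all pairs with $P_{ac}P_{bd}>0$ have the same label. Two digits sharing a value would therefore be twins. Hence the $n$ rows of $P$ have disjoint supports, and $P$ is the matrix of a permutation $\pi$. Finally, the logit vector of cell $(\pi(a),\pi(b))$ is $z_{\beta^*(a,b)}$, whose most likely label is $\beta^*(a,b)$.

**Part 2.** For a binary task, $v=\ell(x)+\lambda n^2x^2/2$, where $x$ solves $1/(1+e^x)=\lambda n^2x$. Since $\lambda n^2\le1$, we have $x\ge1/3$ and $x=\Theta(\log(2/(\lambda n^2)))$. Also $\ell(x)\le e^{-x}\le2\lambda n^2x$. Hence
$$\lambda n^2x^2/2\le v\le7\lambda n^2x^2,$$
which also gives the formula stated after Theorem 4.1.

Identify the digits with the $n$ edges of a cycle on the values $1,\dots,n-1$ with one added chord. Put $\theta=3/\sqrt n$. Give the digit $\{c,d\}$ the distribution $\theta e_0+(1-\theta)(e_c+e_d)/2$. Let $V$ be diagonal, with $V_{00}=-3/\theta^2$ and $V_{cc}=8/(1-\theta)^2$ for $c\ne0$.

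As in Example 3.3, all margins are at least $1$. Moreover, $\|V\|_F^2=n^2/9+O(n)\le n^2/2$ for $n$ large. Value $0$ has mass $3\sqrt n$, two values have mass $3(1-\theta)/2$, and the others have mass $1-\theta$. So $\sum_c\psi(m_c)=O(\sqrt n\log n)$ and $D=O(n^{-1/2})$.

Taking $W_\pm=\pm xV/2$ gives
$$J\le v-\lambda n^2x^2/4+\eta D\le v-v/28+O(\eta/\sqrt n).$$
This is less than $v$ when $\eta\le\sqrt n\,v/C$ with $C$ large enough. Every permutation extractor has $J\ge v$, so none is optimal. ∎

### A.5 Proofs for Section 5

Suppose a $0/1$ matrix has entries $\langle u_a,v_b\rangle$, where all vectors have squared norm at most $s$. The vectors $(\sqrt2u_a,1)$ and $(\sqrt2v_b,-1)$ then show that its sign matrix has $\gamma\le2s+1$.

**Corollary 5.1.** Basis vectors give $\gamma\le3$ for `Equal`. Theorems 3.5 and 3.4 then give the cost, the correctness of the labels and the upper bound.

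For the lower bound, multiply the optimal weights by $8/\Lambda$. By Appendix A.1, the resulting model has margins at least $1$ and cost $O(\log^{p+1}n)$. Apply Lemma A.2 with $k=q$. For $x=(\log n)/q$ it gives $x\le C(1+\log(1+Cx^{p+1}))$, so $x=O(1)$.

Weights with an inactive index affect only the penalty, so they vanish at an optimum. ∎

**Corollary 5.2.** Write digits with $s=\lceil\log_2n\rceil$ bits. Let $u_a$ indicate the strings $w$ for which $w0$ is a prefix of $a$. Let $v_b$ indicate those for which $w1$ is a prefix of $b$. Then $\langle u_a,v_b\rangle=\mathbf 1\{a<b\}$, so comparison has $\gamma\le2s+1$.

Bit $j$ of $a+b$ is the XOR of $a_j$, $b_j$ and the carry
$$\mathbf 1\{2^j-1-(a\bmod2^j)<(b\bmod2^j)\}.$$
The carry is a comparison, and the other two bits only change the signs of rows and columns. So each of the $T\le s+1$ output bits has $\gamma\le2s+1$. Theorems 3.5(1) and 3.4(1) now apply. ∎

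**Proposition 5.3.** Let $r=\lceil C\log n\rceil$. Hoeffding's inequality for uniformly random angles gives $\theta_1,\dots,\theta_r$ with $\frac1r\sum_j\cos(\theta_jh)\le\frac12$ for all integers $0<|h|\le2n$.

Use the $4r$ values $(j,\omega)$ with $\omega\in\{1,i,-1,-i\}$. The point $e^{i\theta_ja}/\sqrt2$ lies in the convex hull of these four numbers. Let $\alpha_a$ give mass $1/r$ to block $j$, distributed so that the conditional mean of $\omega$ is that point.

Give $W_y$ the entry $4r\operatorname{Re}(\omega\omega'e^{-i\theta_jy})$ at position $((j,\omega),(j,\omega'))$, and zeros elsewhere. The logit of $y$ is
$$\frac2r\sum_j\cos\big(\theta_j(a+b-y)\big).$$
It equals $2$ for $y=a+b$ and is at most $1$ otherwise. Thus $N_p\le32nr(4r)^p=O(n\log^{p+1}n)$.

Apply (2) with $\tau=1$ and $\Lambda\le4\log n$. Only $O(\delta n^2)$ pairs have margin below $1$, and only $O(\delta n^2)$ cells contain a weight of magnitude at least $1$. Every other cell gives each sum probability at most $e^2/(2n-1)$. Hence $\mathrm{Acc}_\beta(\pi)=O(\delta)$ for every $\pi$. ∎
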